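\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{\textbf{Step (#1)}}:}

\title{Comparison of Information Structures by Zero-Sum Games of Bounded Size and a Tower Law under Bounded Correlation}
\author{Claude}
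\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One information structure is better than another in every zero-sum game exactly when the two can be made equal by garbling opposite players. P\k{e}ski proved this for finite spaces, and Hogeboom-Burr and Y\"uksel gave a standard Borel version under compactness and absolute continuity conditions. We study how large the games in this criterion must be. Let the state space be finite and fixed, let the measurement spaces be standard Borel, and let one of the two structures have total correlation at most $I$, where $I\ge1$. We show that the garbling identity holds up to $\eps$ in total variation as soon as the comparison holds for games whose number of actions is at most a tower of twos of height $O(I/\eps)$. For small $\eps$ this height is optimal up to a constant factor. Already with two states, there are such structures which are exactly ordered in all games up to tower height $\Omega(I/\eps)$, although no garblings bring them within $\eps$ of each other. For a single decision maker and two states, two actions suffice. As a supporting result, we prove the exact criterion on arbitrary standard Borel spaces without compactness or absolute continuity.
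\end{abstract}

\section{Introduction}

A measurement system is often chosen before the problem it will serve is known, and so it is natural to compare such systems over a whole class of problems. For one decision maker, Blackwell \cite{Blackwell} showed that a channel performs at least as well as another in every problem if and only if it can simulate the other. He also showed that when there are two states, only problems with two actions need to be checked.

In a game, a measurement carries information about the opponent's measurement as well as about the state. The following example shows that this can matter even when no single-agent problem detects it.

\begin{example}
The state is a fair bit. Player 2 sees it with probability $1/2$, sees nothing otherwise, and must guess it. Player 1 may bet against her. If he bets, he pays $1/2$ when she is right and receives $1$ when she is wrong. If Player 1 has no information, betting costs him $1/8$ on average, so he declines and the value is $0$. If he is told whether she has seen the state, he bets only when she has not, and his expected cost is $-1/8$. This message is independent of the state. \hfill$\diamond$
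\end{example}

Player 2 could in turn be told something about this message, and so on. One expects that larger games are needed to detect each further layer.

The comparison problem for zero-sum games was raised by Gossner and Mertens \cite{GM} and solved for finite spaces by P\k{e}ski \cite{Peski}. Hogeboom-Burr and Y\"uksel \cite{HY} treated standard Borel state spaces, with compact measurement spaces and absolutely continuous information structures. They later considered games between teams \cite{HYteams}. For a finite state space, Gensbittel, P\k{e}ski and Renault \cite{GPR} obtained a quantitative version which allows uncountable measurement spaces. In these results, the games used for the converse have as many actions as there are measurements, or else have unbounded size.

In this paper, we prove a converse in which the size of the games does not depend on the measurement spaces. For a finite state space, it depends only on the number of states, the desired accuracy, and a bound on the correlation in one of the two structures. The dependence is of tower type. For a fixed number of states, we determine the height of the tower up to a constant factor.

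\section{A review of prior results and contributions}

\subsection{Comparison of information structures in single-agent problems}

Le Cam \cite{LeCam} measured the failure of Blackwell's ordering by a \emph{deficiency}. This is the least error in total variation with which one channel simulates another, and it also describes the largest loss in bounded decision problems. Orderings and deficiencies relative to problems with at most $N$ actions are classical as well; see \cite{Blackwell,Torgersen}.

With $m$ states, an action is just a cost vector in $[-1,1]^m$. Rounding these vectors shows that $O(1/\eps)^m$ actions detect the deficiency up to $\eps$, whatever the channels are. In a game, an action is a cost vector indexed also by the opponent's actions. Rounding then only bounds each action set in terms of the other.

\subsection{Comparison of information structures in zero-sum game problems}

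All spaces are standard Borel and all kernels are Borel measurable. We use natural logarithms and the norm $\|\rho\|=\sup_{|g|\le1}\int g\,d\rho$.

An \emph{information structure} is a probability measure $\mu$ on $\X\times\Y^1\times\Y^2$. Here $x$ is the state, and Player $i$ observes $y^i$. We compare $\mu$ with a structure $\nu$ on $\X\times\Z^1\times\Z^2$ which has the same marginal $\zeta$ on $\X$.

A \emph{game} $G=(c,\U^1,\U^2)$ consists of two action spaces and a Borel cost $c:\X\times\U^1\times\U^2\to[-1,1]$. It is \emph{finite} if both action spaces are finite. A policy $\gamma^i$ is a kernel from the measurements of Player $i$ to $\U^i$. Player 1 minimizes the expected cost $J^\mu_G(\gamma^1,\gamma^2)$, and Player 2 maximizes it. Put
\[
V(G,\mu)=\inf_{\gamma^1}\sup_{\gamma^2}J^\mu_G(\gamma^1,\gamma^2).
\]
This is the saddle-point value when the action spaces are compact and $c$ is continuous in the actions \cite[Theorem 3.2]{HY}. We write $\kappa^i\mu$ for the structure in which the measurement of Player $i$ is replaced by its output under a kernel $\kappa^i$.

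\begin{definition}
We write $\nu\lesssim\mu$ over a class of games if $V(G,\nu)\le V(G,\mu)$ for every $G$ in the class. Let $\G_N$ be the class of games with $|\U^1|,|\U^2|\le N$, and put
\[
\delta_N(\nu,\mu)=\sup_{G\in\G_N}\big[V(G,\nu)-V(G,\mu)\big],\qquad \delta(\nu,\mu)=\sup_N\delta_N(\nu,\mu).
\]
\end{definition}

Thus $\nu\lesssim\mu$ over $\G_N$ exactly when $\delta_N(\nu,\mu)=0$. Whenever $\kappa^1\nu$ is compared with $\kappa^2\mu$, the kernel $\kappa^1$ goes from $\Z^1$ to $\Y^1$ and $\kappa^2$ goes from $\Y^2$ to $\Z^2$.

\begin{theorem}[{Hogeboom-Burr and Y\"uksel \cite[Theorem 4.4]{HY}}]\label{thm:HY}
Let $\Y^i=\Z^i$ be compact for $i=1,2$, and let each of $\mu,\nu$ be absolutely continuous with respect to a product measure. Then $\nu\lesssim\mu$ over all games with compact action spaces and costs continuous in the actions if and only if $\kappa^1\nu=\kappa^2\mu$ for some kernels.
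\end{theorem}

\begin{theorem}[{Gensbittel, P\k{e}ski and Renault \cite[Theorem 1]{GPR}}]\label{thm:GPR}
If $\X$ is finite and the measurement spaces are countable, then $\delta(\nu,\mu)=\min_{\kappa^1,\kappa^2}\|\kappa^1\nu-\kappa^2\mu\|$. If each measurement space has at most $N$ points, then $\delta(\nu,\mu)=\delta_N(\nu,\mu)$.
\end{theorem}

Appendix L of \cite{GPR} extends the formula to uncountable measurement spaces. Theorem 2 of the same paper gives infinitely many structures on two states, any two of which differ in value by a fixed amount in some finite game. Since the costs in $\G_N$ form a totally bounded set, it follows that $\delta_N$ does not converge to $\delta$ uniformly. Some restriction on the structures is therefore necessary. We use a quantitative form of the absolute continuity condition in Theorem \ref{thm:HY}.

\begin{definition}
Let $\lambda$ be the product of the three marginals of $\mu$. The \emph{total correlation} of $\mu$ is $\cI(\mu)=\int f\log f\,d\lambda$ if $\mu$ has a density $f$ with respect to $\lambda$, and $\cI(\mu)=\infty$ otherwise.
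\end{definition}

For finite $\X$, the total correlation exceeds the mutual information between the two measurements by at most $\log|\X|$.

Let $\tow(0)=1$ and $\tow(h+1)=2^{\tow(h)}$, with $\tow(h)=\tow(\lfloor h\rfloor)$ for real $h\ge0$. Let $\log^*m$ be the least integer $h\ge0$ with $\tow(h)\ge m$.

\subsection{Contributions}

Our results are collected in Theorem \ref{thm:main}. Below, $I\ge1$, and $C,c_0$ are absolute constants.

\begin{itemize}
\item[(i)] If $\X$ is finite and one of the two structures has total correlation at most $I$, then games with $\tow(CI/\eps+\log^*|\X|)$ actions determine the least garbling error up to $\eps$, for every $\eps\in(0,1]$. Nothing is assumed about the other structure.
\item[(ii)] For small $\eps$, games with $\tow(c_0I/\eps)$ actions do not suffice. This is so even with two states, with both total correlations at most $I$, and with the comparison holding exactly in all of these games.
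\item[(iii)] As a supporting result, we remove compactness and absolute continuity from Theorem \ref{thm:HY}. For finite $\X$ this is covered by \cite{GPR}. Our proof carries the minimax argument of \cite{Peski,GPR} over to standard Borel $\X$, and we regard this step as a modest extension.
\end{itemize}

To our knowledge, (i) and (ii) are new. The successive refinement of partitions behind (i) is modelled on proofs of Szemer\'edi's regularity lemma, in particular the entropy proof of Tao \cite{Tao}. Those proofs stop at a step where the entropy increment is small, which here would lead to height $O(I/\eps^2)$. We average over all steps instead.

For (ii) we start from an idea in the proof of \cite[Theorem 2]{GPR}. There, the players observe alternate terms of a randomly constructed chain and report them, and the first inconsistent report is penalized. We make the constraints sparse and let the alphabets grow exponentially at each step. We then add a simulation argument which makes the comparison in small games exact. The outcome is analogous to Gowers' lower bound for the regularity lemma \cite{Gowers}, which we do not use.

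\section{Supporting Results on Deficiency, Quantization and Chains of Measurements}

\subsection{On the Deficiency Formula in the Standard Borel Setup}

\begin{lemma}\label{lem:mono}
For every game $G$, all kernels $\kappa^1,\kappa^2$, and all structures $\mu,\mu'$ on the same spaces (possibly with different priors),
\[
V(G,\kappa^2\mu)\le V(G,\mu)\le V(G,\kappa^1\mu),\qquad |V(G,\mu)-V(G,\mu')|\le\|\mu-\mu'\|.
\]
\end{lemma}

\begin{proof}
Playing under $\kappa^i\mu$ amounts to playing under $\mu$ with Player $i$ restricted to policies which factor through $\kappa^i$. This gives the first claim. For fixed policies, the expected cost is the integral of a function bounded by $1$, which gives the second.
\end{proof}

We use the following case of Fan's minimax theorem \cite[Theorem 2]{Fan}. Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal C$ be a convex set. If $F:\mathcal K\times\mathcal C\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_{\mathcal K}\sup_{\mathcal C}F=\sup_{\mathcal C}\min_{\mathcal K}F$.

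\begin{theorem}\label{thm:def}
For arbitrary standard Borel structures,
\[
\delta(\nu,\mu)=\min_{\kappa^1,\kappa^2}\|\kappa^1\nu-\kappa^2\mu\|,
\]
and $V(G,\nu)-V(G,\mu)\le\delta(\nu,\mu)$ for every game $G$. If $\Y^1$ is finite, the supremum defining $\delta$ may be restricted to finite games with $\U^1=\Y^1$. If $\Z^2$ is finite, it may be restricted to finite games with $\U^2=\Z^2$.
\end{theorem}

\begin{proof}
\step{1} By Lemma \ref{lem:mono}, for every game and all kernels,
\[
V(G,\nu)-V(G,\mu)\le V(G,\kappa^1\nu)-V(G,\kappa^2\mu)\le\|\kappa^1\nu-\kappa^2\mu\|.
\]
It remains to find kernels for which this norm is at most $\delta(\nu,\mu)$.

\step{2} Identify $\Y^1$ and $\Z^2$ with Borel subsets of $\mathbb B=\{0,1\}^{\mathbb N}$, and write $[y]_k$ for the first $k$ bits of $y$. Let $\mathcal K^1$ be the set of kernels from $\Z^1$ to $\mathbb B$, modulo null sets of the marginal of $\nu$. Such a kernel is the same as a family of cylinder probabilities $\kappa_\sigma\in L^\infty$, indexed by finite words $\sigma$, with
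\[
\kappa_\emptyset=1,\qquad \kappa_\sigma\ge0,\qquad \kappa_\sigma=\kappa_{\sigma0}+\kappa_{\sigma1}.
\]
Hence $\mathcal K^1$ is convex, and it is compact in the product of the weak$^*$ topologies. Define $\mathcal K^2$ in the same way, using $\Y^2$ and $\mu$.

Let $\mathcal C$ be the convex set of functions $c(x,[y]_k,[z]_k)$ on $\X\times\mathbb B\times\mathbb B$, where $k\ge1$ and $c$ is Borel with $|c|\le1$. For a finite signed measure $\rho$, martingale convergence applied to $d\rho/d|\rho|$ gives $\|\rho\|=\sup_{c\in\mathcal C}\int c\,d\rho$. Moreover,
\[
\int c\,d(\kappa^1\nu)=\sum_{\sigma\in\{0,1\}^k}E_\nu\Big[\kappa^1_\sigma(z^1)\,E_\nu\big[c(x,\sigma,[z^2]_k)\mid z^1\big]\Big]
\]
is continuous and affine in $\kappa^1$, and similarly for $\kappa^2$. By Fan's theorem,
\begin{equation}\label{eq:fan}
\min_{\mathcal K^1\times\mathcal K^2}\|\kappa^1\nu-\kappa^2\mu\|
=\sup_{c\in\mathcal C}\Big[\min_{\kappa^1}\int c\,d(\kappa^1\nu)-\max_{\kappa^2}\int c\,d(\kappa^2\mu)\Big].
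\end{equation}

\step{3} Regard $c$ as a finite game $G$ with action sets $\{0,1\}^k$. The inner minimum in \eqref{eq:fan} is the cost of a best reply under $\nu$ to the policy $u^2=[z^2]_k$, so it is at most $V(G,\nu)$. The inner maximum is the cost of a best reply under $\mu$ to $u^1=[y^1]_k$, so it is at least $V(G,\mu)$. Thus \eqref{eq:fan} is at most $\delta(\nu,\mu)$.

Compose a minimizing pair with Borel maps $\mathbb B\to\Y^1$ and $\mathbb B\to\Z^2$ which fix $\Y^1$ and $\Z^2$ pointwise. This pushes $\kappa^1\nu$ and $\kappa^2\mu$ forward by the same map, so their distance does not increase. The new kernels have the required ranges.

If $\Y^1$ is finite, run the argument with $\Y^1$ in place of its copy of $\mathbb B$, and with $[y]_k=y$. All the games that occur then have $\U^1=\Y^1$. The case of finite $\Z^2$ is the same.
\end{proof}

\subsection{On Quantization of Measurements under Bounded Total Correlation}

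We need two classical inequalities. Davis' inequality \cite{Davis} states that there is an absolute constant $C_D$ such that every martingale $(M_j)$ starting at $0$ satisfies
\[
C_D^{-1}E[S]\le E\big[\max_j|M_j|\big]\le C_DE[S],\qquad S=\Big(\sum_j(M_j-M_{j-1})^2\Big)^{1/2}.
\]
Doob's inequality \cite[Chapter VII]{Doob} states that a martingale $f_j=E[f\mid\mathcal F_j]$ with $f\ge0$ satisfies $E[\max_jf_j]\le\frac{e}{e-1}(1+E[f\log^+f])$.

\begin{proposition}\label{prop:quant}
There is an absolute constant $C_1$ with the following property. Let $|\X|=m<\infty$, $I\ge1$ and $\cI(\mu)\le I$, and let $k\ge1$ be an integer. Then there are Borel maps $q^i$ on $\Y^i$, each with at most $\tow(5k+1+\log^*m)$ values, such that for every game $G$,
\[
V(G,q^1\mu)-\frac{C_1I}{k}\le V(G,\mu)\le V(G,q^2\mu)+\frac{C_1I}{k}.
\]
\end{proposition}

\begin{proof}
\step{1} We construct finite partitions $\cP_j$, of $\Y^1$ for odd $j$ and of $\Y^2$ for even $j$. The partitions $\cP_{-1}$ and $\cP_0$ are trivial. Given $\cP_j$, let $y$ be the measurement of the other player. Let $\psi_y$ be the conditional law, given $y$, of the state and the cell of $\cP_j$. It is a probability vector with $D=m|\cP_j|$ entries.

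Obtain $\cP_{j+1}$ by refining $\cP_{j-1}$ according to the integer parts of the entries of $kD\psi_y$. On each new cell, the vectors $\psi_y$ differ by at most $1/k$ in $\ell^1$. Also $|\cP_{j+1}|\le|\cP_{j-1}|(kD+1)^D$. For $t\ge16$,
\begin{equation}\label{eq:size}
t\,(t^3+1)^{t^2}\le2^{t^3}\le2^{2^t}.
\end{equation}
Since $\tow(k+3+\log^*m)\ge\max\{m,k,16\}$, induction gives
\[
|\cP_j|\le\tow(2j+k+3+\log^*m),\qquad j\ge0.
\]
Let $q^1$ and $q^2$ record the cells of $\cP_{2k-1}$ and $\cP_{2k-2}$, respectively. They obey the stated bound.

\step{2} Let $\lambda$ be the product of the marginals of $\mu$, let $f=d\mu/d\lambda$, and put
\[
f_j=E_\lambda[f\mid x,\cP_j,\cP_{j+1}],\qquad -1\le j\le 2k-1.
\]
This is a martingale under $\lambda$, with $f_{-1}=1$.

For $j\ge0$, let $R_j$ be the kernel which redraws the measurement partitioned by $\cP_j$ from its marginal, conditioned on its cell. On null cells, let $R_j$ return a fixed point. The density of $R_j\mu$ with respect to $\lambda$ is
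\[
g_j=E_\lambda[f\mid x,\cP_j,y]=\frac{\psi_y(x,A)}{\zeta(x)\mu(A)},
\]
where $A$ is the cell of $\cP_j$ and $\mu(A)$ is its probability. Replacing $\psi_y$ by its mean over the cell of $\cP_{j+1}$ turns $g_j$ into $f_j$. Therefore $\|g_j-f_j\|_{L^1(\lambda)}\le1/k$.

\step{3} Put $\kappa^1=\frac1k\sum_{i=0}^{k-1}R_{2i+1}$ and $\kappa^2=\frac1k\sum_{i=0}^{k-1}R_{2i}$. By Step (2),
\[
\|\kappa^1\mu-\kappa^2\mu\|\le\frac2k+\frac1kE_\lambda\Big|\sum_{i=0}^{k-1}(f_{2i+1}-f_{2i})\Big|.
\]
The sum is the final value of the martingale which keeps every second increment of $(f_j-1)$. Its square function $S$ is at most that of $(f_j-1)$. Also $\max_j|f_j-1|\le\max_jf_j$, and $E_\lambda[f\log^+f]\le I+1/e$. Using Davis' inequality twice and then Doob's, we bound the expectation above by
\[
C_D^2\,E_\lambda\big[\max_jf_j\big]\le C_D^2\,\tfrac{e}{e-1}\,(1+I+1/e).
\]
As $I\ge1$, we get $\|\kappa^1\mu-\kappa^2\mu\|\le C_1I/k$ for an absolute constant $C_1$.

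Finally, $\kappa^i$ factors through $q^i$. Lemma \ref{lem:mono} gives
\[
V(G,\kappa^2\mu)\le V(G,q^2\mu)\le V(G,\mu)\le V(G,q^1\mu)\le V(G,\kappa^1\mu),
\]
and shows that the two ends differ by at most $C_1I/k$.
\end{proof}

\subsection{On a Chain of Weakly Correlated Measurements}\label{sec:chain}

We now prepare the lower bound. Fix $p\in(0,2^{-7}]$ and an even integer $L\ge10$. Define
\[
s_1=2^{20},\qquad s_{j+1}=2^{s_j}\quad(1\le j<L),\qquad s_{L+1}=s_L.
\]
Let $n_j=s_j^4$ and $A_j=\{1,\dots,n_j\}$. For $2\le j\le L+1$, let $p_j=\max\{2^{-j-3},p\}$. These numbers are nonincreasing in $j$, and
\begin{equation}\label{eq:par}
p\le p_j\le\frac1{32},\qquad \sum_{j=2}^{L+1}p_j\le\frac1{16}+Lp,\qquad \frac1{s_{j-1}}\le2^{-10}p_j^2.
\end{equation}

We shall choose sets $F_j\subset A_{j-1}\times A_j$ of \emph{forbidden pairs}, for $2\le j\le L+1$. They give rise to two kinds of subsets of $A_j$, which we call \emph{tests at level $j$}:
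\begin{itemize}
\item if $j\ge2$, the set $\{b:(a,b)\in F_j\}$ for each $a\in A_{j-1}$, with nominal probability $p_j$;
\item if $j\le L$, the set $\{b:(b,v)\in F_{j+1}\}$ for each $v\in A_{j+1}$, with nominal probability $p_{j+1}$.
\end{itemize}
Tests are called distinct if they differ in kind or in their index $a$ or $v$.

\begin{lemma}\label{lem:random}
The sets $F_j$ can be chosen so that the following holds for $1\le j\le L+1$. Take at most four distinct tests at level $j$, and replace any of them by their complements. Then the proportion of $A_j$ in their intersection is within $1/s_j$ of its value for independent events with the nominal probabilities.
\end{lemma}

\begin{proof}
Put each pair in $F_j$ with probability $p_j$, all independently. For a fixed choice of tests and complements, the proportion is an average of $n_j$ independent indicators with the required mean. By Hoeffding's inequality \cite{Hoeffding}, it deviates by more than $1/s_j$ with probability at most $2\exp(-2n_j/s_j^2)=2\exp(-2s_j^2)$.

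There are at most $2^{1+4s_j}$ tests at level $j$, and so at most $2^{8+16s_j}$ choices. The probability of some failure is at most
\[
\sum_j2^{9+16s_j}\exp(-2s_j^2)\le\sum_j2^{-s_j}<1. \qedhere
\]
\end{proof}

Fix such sets. A path $(a_1,\dots,a_j)$ is \emph{admissible} if no two consecutive terms form a forbidden pair. Let $\X=\{0,1\}$ and $\beta(a)=\frac14+\frac{a}{2n_1}$. Let $P_j$ be the law under which $(a_1,\dots,a_j)$ is uniform among admissible paths and, given the path, $x=1$ with probability $\beta(a_1)$. We view $P_j$ as an information structure in which Player 1 observes the odd terms and Player 2 observes the even terms.

Define a finite game $G^*$ as follows. Player 1 reports $\hat a_j\in A_j$ for all odd $j\le L+1$, and Player 2 does so for all even $j\le L$. There is a \emph{fault at $j$} if $(\hat a_{j-1},\hat a_j)\in F_j$. Let $\Phi=1$ if the first fault is at an odd level, $\Phi=-1$ if it is at an even level, and $\Phi=0$ if there is no fault. The cost is
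\[
c=\tfrac12\big(x-\beta(\hat a_1)\big)^2+\omega\Phi,\qquad \omega=\frac1{16n_1^2}.
\]
Note that $|c|\le1$, and that $\omega$ is an absolute constant. Put $Q_j=\frac12E_{P_j}[(x-\beta(a_1))^2]$.

\begin{lemma}\label{lem:game}
We have $V(G^*,P_{L+1})\le Q_{L+1}$ and $V(G^*,P_L)\ge Q_L+\omega p/4$.
\end{lemma}

\begin{proof}
We treat two situations together.
\begin{itemize}
\item[(A)] The law is $P_{L+1}$, Player 1 reports truthfully, and Player 2 is the \emph{deviator}.
\item[(B)] The law is $P_L$, Player 2 reports truthfully, and Player 1 is the deviator, with $\hat a_1=a_1$.
\end{itemize}
Condition on the deviator's measurement and action. The terms held by the truthful player are then independent. Each is uniform among the values which form no forbidden pair with its true neighbours. Let $h_i$ be the probability of a fault at $i$, given no earlier fault.

\step{1} Let $i$ be a level of the deviator, with $2\le i\le L$. If $\hat a_i=a_i$, then $h_i=h_{i+1}=0$. Suppose that $\hat a_i\ne a_i$.

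Given no fault before $i$, the term $a_{i-1}$ is uniform outside at most three tests. These are the test indexed by $a_i$ and, if $i\ge3$, the tests indexed by $a_{i-2}$ and $\hat a_{i-2}$. A fault at $i$ means that $a_{i-1}$ lies in a further distinct test, indexed by $\hat a_i$. By Lemma \ref{lem:random},
\[
h_i=\frac{p_it+\alpha}{t+\alpha'},\qquad t\ge(31/32)^3,\qquad |\alpha|,|\alpha'|\le\frac1{s_{i-1}}.
\]
Hence $|h_i-p_i|\le2/s_{i-1}$.

Earlier faults do not involve $a_{i+1}$. This term is uniform outside the tests indexed by its true neighbours, and a fault at $i+1$ means that it lies in the distinct test indexed by $\hat a_i$. The same calculation gives $h_{i+1}\le p_{i+1}+2/s_{i+1}$. With $r=2^{-9}p_i^2$, we obtain from \eqref{eq:par} that
\[
p_i-r\le h_i\le p_i+r,\qquad h_{i+1}\le p_i+r.
\]
In situation (B), the calculation for $h_i$ also applies at $i=L+1$, for every report, because there is no true term $a_{L+1}$. Thus $h_{L+1}\ge p/2$ in (B).

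\step{2} Call $-\Phi$ the deviator's loss in (A), and $\Phi$ the deviator's loss in (B). Condition on no fault before $i$, where $i\le L$ and $\hat a_i\ne a_i$. The block of levels $\{i,i+1\}$ contributes
\[
h_i-(1-h_i)h_{i+1}\ge p_i^2-2r-r^2\ge\tfrac34p_i^2
\]
to the expected loss. It contains the first fault with probability at most $h_i+h_{i+1}\le3p_i$. Consequently each block contributes at least $p/4$ times the probability that it contains the first fault. This also holds for blocks with $\hat a_i=a_i$, where both quantities vanish.

In (A), the blocks $\{2,3\},\dots,\{L,L+1\}$ cover all possible faults. So $E[\Phi]\le0$, and the first inequality follows.

In (B), there is no fault at $2$, and the blocks are $\{3,4\},\dots,\{L-1,L\}$. If none of them contains a fault, the conditional expected loss is $h_{L+1}\ge p/4$. Hence $E[\Phi]\ge p/4$.

\step{3} It remains to consider reports $\hat a_1\ne a_1$ under $P_L$. The conditional mean of $x$ given the measurement of Player 1 is $\beta(a_1)$. Such a report therefore raises the expected quadratic term by
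\[
\tfrac12\big(\beta(\hat a_1)-\beta(a_1)\big)^2\ge2\omega,
\]
while $\omega\Phi\ge-\omega$. So truthful reporting guarantees Player 2 at least $Q_L+\omega p/4$.
\end{proof}

\section{Comparison of Information Structures by Zero-Sum Games of Bounded Size}

We first show that games of tower size are enough.

\begin{lemma}\label{lem:upper}
Let $|\X|=m<\infty$, $I\ge1$ and $\min\{\cI(\mu),\cI(\nu)\}\le I$. For all integers $k\ge1$ and $N\ge\tow(5k+3+\log^*m)$,
\[
\delta(\nu,\mu)\le\delta_N(\nu,\mu)+\frac{C_1I+1}{k}.
\]
\end{lemma}

\begin{proof}
Suppose that $\cI(\mu)\le I$. Take $q^1$ from Proposition \ref{prop:quant}, and let $t=\tow(5k+1+\log^*m)$. Then $\delta(\nu,\mu)\le\delta(\nu,q^1\mu)+C_1I/k$. By Theorem \ref{thm:def} and the inequality $V(G,q^1\mu)\ge V(G,\mu)$,
\[
\delta(\nu,q^1\mu)\le\sup\big\{V(G,\nu)-V(G,\mu):\ G\text{ finite},\ |\U^1|\le t\big\}.
\]
In such a game, round each cost to the nearest multiple of $1/k$. The difference of the two values changes by at most $1/k$. Then merge actions $u^2$ which have the same cost function $c(\cdot,\cdot,u^2)$; this changes neither value. At most $(2k+1)^{mt}$ actions remain, which is at most $2^{2^t}\le N$ by \eqref{eq:size}. This proves the bound.

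If instead $\cI(\nu)\le I$, apply Proposition \ref{prop:quant} to $\nu$. It gives $\delta(\nu,\mu)\le\delta(q^2\nu,\mu)+C_1I/k$, and we have $V(G,q^2\nu)\le V(G,\nu)$. Theorem \ref{thm:def} now supplies games with $|\U^2|\le t$, and we round and merge the actions of Player 1.
\end{proof}

For the lower bound, we modify $P_L$ and $P_{L+1}$ slightly. Keep the notation of Section \ref{sec:chain}, and put
\[
s=s_{L-1},\qquad \theta=s^{-2},\qquad \eta=1/s_L=2^{-s},\qquad n=n_L=n_{L+1}=2^{4s}.
\]
Abbreviate $(a_{L-1},a_L,a_{L+1})$ to $(a,b,v)$, and define kernels
\begin{align*}
\pi(\cdot\mid a)&=(1-\theta)\,\mathrm{Unif}\{b:(a,b)\notin F_L\}+\theta\,\mathrm{Unif}(A_L),\\
\chi(\cdot\mid b)&=(1-\theta)\,\mathrm{Unif}\{v:(b,v)\notin F_{L+1}\}+\theta\,\mathrm{Unif}(A_{L+1}).
\end{align*}
By Lemma \ref{lem:random}, all their entries lie in $[\theta/n,\,2/n]$.

Let $P$ be the law obtained by drawing $w=(x,a_1,\dots,a_{L-1})$ from $P_{L-1}$, then $b$ from $\pi(\cdot\mid a)$, and then $v$ from $\chi(\cdot\mid b)$. Write
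\[
w^1=(a_1,a_3,\dots,a_{L-1}),\qquad w^2=(a_2,a_4,\dots,a_{L-2}).
\]
We define two finite structures with the same prior.
\begin{itemize}
\item Under $\nu^*$, Player 1 observes $w^1$ and Player 2 observes $(w^2,b)$. On an independent event of probability $\theta$, Player 1 is also privately told $b$.
\item Under $\mu^*$, Player 1 observes $(w^1,v)$ and Player 2 observes $(w^2,b)$. On an independent event of probability $\theta$, Player 2 is also privately told $(a,v)$.
\end{itemize}
We call the extra message a \emph{leak}. It is a blank symbol when the event does not occur.

\begin{lemma}\label{lem:gap}
If $I\ge1$ and $\frac1{24p}\le L\le\frac{I}{12p}$, then $\cI(\mu^*)\le I$, $\cI(\nu^*)\le I$, and $\delta(\nu^*,\mu^*)\ge\omega p/8$.
\end{lemma}

\begin{proof}
\step{1} By Lemma \ref{lem:random} and \eqref{eq:par}, each element of $A_{j-1}$ has at least $(1-2p_j)n_j$ admissible successors. Also $\beta$ takes values in $[1/4,3/4]$. So the density of $P$ with respect to the uniform measure is at most $\frac32\prod_j(1-2p_j)^{-1}$. The logarithm of this bound is at most
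\[
\log\tfrac32+3\sum_jp_j\le0.6+I/4.
\]
Among product measures, the product of the marginals minimizes the relative entropy. Hence, without the leaks, both structures have total correlation at most $0.6+I/4$.

For a finite structure, $\cI=H(x)+H(y^1)+H(y^2)-H(x,y^1,y^2)$, where $H$ is entropy. A leak therefore adds at most its own entropy. This is at most $\theta(1+\log(1/\theta)+2\log n)<0.01$. The first two claims follow because $I\ge1$.

\step{2} Let $P'$ be defined like $P$, but with $\theta$ replaced by $0$. Then $\|P-P'\|\le4\theta$. The density of $P'$ with respect to $P_{L+1}$ is inversely proportional to the product of the numbers of admissible successors of $a$ and of $b$. By Lemma \ref{lem:random}, these numbers are within $\eta n$ of $(1-p_L)n$ and $(1-p_{L+1})n$, respectively. So the ratio of any two values of the density is at most $1+5\eta$, and
\[
\|P-P_{L+1}\|\le4\theta+5\eta\le5\theta.
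\]
In the same way, the law of $(w,b)$ under $P$ is within $5\theta$ of $P_L$. In particular $|Q_L-Q_{L+1}|\le10\theta$.

Making a leak always blank moves a structure by at most $2\theta$. Lemmas \ref{lem:mono} and \ref{lem:game} now give
\[
V(G^*,\nu^*)-V(G^*,\mu^*)\ge\omega p/4-24\theta.
\]
We have $s\ge\tow(L)\ge24L\ge1/p$ and $s\ge s_2\ge192/\omega$. Hence $24\theta\le\omega p/8$.
\end{proof}

The game $G^*$ thus detects the advantage which $v$ gives to Player 1. The next lemma shows that in small games the rare leaks always compensate for it.

\begin{lemma}\label{lem:exact}
We have $\nu^*\lesssim\mu^*$ over all finite games with $|\U^2|\le s$.
\end{lemma}

\begin{proof}
Let $G$ be such a game. By the minimax theorem for finite games, Player 2 has a policy $\tau(u\mid w^2,b)$ under $\nu^*$ which guarantees $V(G,\nu^*)$. We construct a way for Player 1 to simulate $v$ under $\nu^*$, and a policy $\tau'$ under $\mu^*$, so that $(w,v,u)$ has the same law in the two cases.

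\step{1} \emph{Most values of $v$ say little about a large set of values of $b$.} Put $\xi_b(v)=n\chi(v\mid b)-1$, so that $|\xi_b|\le1$. Let $t_b$ be the proportion of $v$ with $(b,v)\notin F_{L+1}$. For $b\ne b'$, let $t_{bb'}$ be the proportion for which this holds for both $b$ and $b'$. Lemma \ref{lem:random} gives $|t_{bb'}-t_bt_{b'}|\le3\eta$ and $t_bt_{b'}\ge0.9$. Therefore
\[
\frac1n\sum_v\xi_b(v)\xi_{b'}(v)=(1-\theta)^2\Big(\frac{t_{bb'}}{t_bt_{b'}}-1\Big)\le4\eta.
\]
So every probability vector $\phi$ on $A_L$ with $\max_b\phi(b)\le\eta$ satisfies
\begin{equation}\label{eq:var}
\frac1n\sum_v\Big(\sum_b\phi(b)\xi_b(v)\Big)^2\le5\eta.
\end{equation}

\step{2} \emph{Rare actions and exceptional measurements.} Let $\rho=\theta^3/(8s^2)$ and $\bar\tau(u\mid w^2)=\frac1n\sum_b\tau(u\mid w^2,b)$. Call $u$ \emph{rare} at $w^2$ if $\bar\tau(u\mid w^2)<\rho$. For each $(w^2,a)$ and each $u$ which is not rare at $w^2$, put
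\[
Z=\sum_b\pi(b\mid a)\tau(u\mid w^2,b)\ge\theta\rho,\qquad
\phi(b)=\frac{\pi(b\mid a)\tau(u\mid w^2,b)}{Z}.
\]
Consider these vectors $\phi$ together with the vectors $\phi=\pi(\cdot\mid a)$. Their entries are at most $2/(n\theta\rho)=16s^{10}2^{-4s}\le\eta$. Since $\prod_{j\le L-2}n_j\le s_{L-2}^8\le s$, there are at most $s^5$ pairs $(w^2,a)$, and so at most $s^7$ vectors in all.

Let $\mathcal E$ be the set of $v$ such that $|\sum_b\phi(b)\xi_b(v)|>\theta/8$ for at least one of these vectors. By \eqref{eq:var} and Markov's inequality, for every $b$,
\begin{equation}\label{eq:exc}
\chi(\mathcal E\mid b)\le\frac{2|\mathcal E|}{n}\le2s^7\cdot\frac{5\eta}{(\theta/8)^2}=640s^{11}2^{-s}\le\frac\theta8.
\end{equation}

\step{3} \emph{The simulation of Player 1.} Let $\bar\chi(v\mid a)=\sum_b\pi(b\mid a)\chi(v\mid b)$. Let $K_0(\cdot\mid a)$ be $\bar\chi(\cdot\mid a)$ conditioned on the complement of $\mathcal E$. Define
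\[
K(v\mid a,b)=1_{\mathcal E}(v)\chi(v\mid b)+\big(1-\chi(\mathcal E\mid b)\big)K_0(v\mid a).
\]
By \eqref{eq:exc}, $K\ge(1-\theta)K_0$. Under $\nu^*$, Player 1 draws $v$ from $K_0$ if his leak is blank, and from $(K-(1-\theta)K_0)/\theta$ if he is told $b$. Given $(w,b)$, the simulated $v$ then has law $K$.

By construction, $\sum_b\pi(b\mid a)K(v\mid a,b)=\bar\chi(v\mid a)$. For $v\notin\mathcal E$, the choice $\phi=\pi(\cdot\mid a)$ gives $n\bar\chi(v\mid a)\ge1-\theta/8$. Hence
\begin{equation}\label{eq:K}
K(v\mid a,b)\ge(1-\theta/8)^2/n\qquad(v\notin\mathcal E).
\end{equation}
In particular, $K\ge\theta/n$ everywhere.

\step{4} \emph{A pointwise comparison.} For each $w^2$, choose an action $u^*$ with $\bar\tau(u^*\mid w^2)\ge1/s$. It is not rare. Let $\tau_0$ be the policy which follows $\tau$ but replaces every rare action by $u^*$. For fixed $(w^2,a)$, set
\begin{align*}
T(v,u)&=\sum_b\pi(b\mid a)K(v\mid a,b)\tau(u\mid w^2,b),\\
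S(v,u)&=\sum_b\pi(b\mid a)\chi(v\mid b)\tau(u\mid w^2,b),
\end{align*}
and define $S_0$ like $S$, with $\tau_0$ in place of $\tau$. We claim that
\begin{equation}\label{eq:dom}
S_0\le(1+\theta)T.
\end{equation}
For rare $u$, we have $S_0(v,u)=0$. Let $u$ be an action which is not rare. If $v\in\mathcal E$, then $S(v,u)=T(v,u)$. If $v\notin\mathcal E$, then the definition of $\mathcal E$ and \eqref{eq:K} give
\[
S(v,u)\le(1+\theta/8)Z/n,\qquad T(v,u)\ge(1-\theta/8)^2Z/n.
\]
In both cases $S(v,u)\le(1+\theta/2)T(v,u)$. The mass moved to $u^*$ is
\[
\sum_{u\text{ rare}}S(v,u)\le\frac{4s\rho}{n}=\frac\theta2\cdot\frac{\theta^2}{ns}\le\frac\theta2\,T(v,u^*),
\]
where we used $\pi,\chi\le2/n$ and $\pi,K\ge\theta/n$. This proves \eqref{eq:dom}.

\step{5} \emph{The policy of Player 2.} Under $\mu^*$, Player 2 uses $\tau_0$ if her leak is blank. If she is told $(a,v)$, she plays $u$ with probability
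\[
\frac{T(v,u)-(1-\theta)S_0(v,u)}{\theta\,\bar\chi(v\mid a)}.
\]
She can compute these numbers, since she knows $(w^2,a,v)$. They are nonnegative by \eqref{eq:dom}. They sum to one because $T$ and $S_0$ both have $v$-marginal $\bar\chi(\cdot\mid a)$. Call this policy $\tau'$.

Under $\mu^*$ and $\tau'$, the law of $(v,u)$ given $w$ is $T$. The same is true under $\nu^*$ and $\tau$ when $v$ is simulated as in Step (3). So the cost of any policy of Player 1 against $\tau'$ under $\mu^*$ can also be achieved against $\tau$ under $\nu^*$. Consequently
\[
V(G,\nu^*)=\min_{\gamma^1}J_G^{\nu^*}(\gamma^1,\tau)\le\min_{\gamma^1}J_G^{\mu^*}(\gamma^1,\tau')\le V(G,\mu^*). \qedhere
\]
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c_0,\eps_0>0$ for which the following hold.
\begin{enumerate}
\item[(a)] For arbitrary standard Borel structures, $\nu\lesssim\mu$ over all finite games if and only if $\kappa^1\nu=\kappa^2\mu$ for some kernels. In that case $\nu\lesssim\mu$ over all games.
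\item[(b)] Let $\X$ be finite, $I\ge1$ and $0<\eps\le1$. Suppose that $\min\{\cI(\mu),\cI(\nu)\}\le I$ and
\[
N\ge\tow\big(CI/\eps+\log^*|\X|\big).
\]
Then there are kernels with $\|\kappa^1\nu-\kappa^2\mu\|\le\delta_N(\nu,\mu)+\eps$. In particular, the norm is at most $\eps$ if $\nu\lesssim\mu$ over $\G_N$.
\item[(c)] For all $I\ge1$ and $0<\eps\le\eps_0$, there are finite structures $\mu,\nu$ on two states, with a common prior and with $\cI(\mu),\cI(\nu)\le I$, such that $\nu\lesssim\mu$ over all finite games with
\[
|\U^2|\le\tow(c_0I/\eps),
\]
while $\|\kappa^1\nu-\kappa^2\mu\|\ge2\eps$ for all kernels.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is the case $\delta=0$ of Theorem \ref{thm:def}.

For (b), take $k=\lceil(C_1+1)I/\eps\rceil$ in Lemma \ref{lem:upper} and apply Theorem \ref{thm:def}. Since $I/\eps\ge1$, we have $5k+3\le CI/\eps$ for an absolute constant $C$.

For (c), let $\eps_0=2^{-11}\omega$ and $p=16\eps/\omega\le2^{-7}$. Let $L$ be the largest even integer not exceeding $I/(12p)$. Then $L\ge10$ and
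\[
L\ge\frac{I}{24p}=\frac{c_0I}{\eps},\qquad c_0=\frac{\omega}{384}.
\]
Take $\nu=\nu^*$ and $\mu=\mu^*$. Lemma \ref{lem:gap} gives the bounds on total correlation and $\delta(\nu,\mu)\ge2\eps$, so the bound on the norm follows from Theorem \ref{thm:def}. Lemma \ref{lem:exact} gives the ordering, because $s\ge\tow(L)$.
\end{proof}

Part (b) extends to infinite state spaces with an additional error term. For a finite Borel partition $\Pi$ of $\X$, let $\mu^\Pi$ be the structure obtained from $\mu$ by redrawing the state from $\zeta$, conditioned on its cell.

\begin{corollary}
Let $\X$ be standard Borel, $I\ge1$, $0<\eps\le1$ and $\min\{\cI(\mu),\cI(\nu)\}\le I$. If $N\ge\tow(CI/\eps+\log^*|\Pi|)$, then there are kernels with
\[
\|\kappa^1\nu-\kappa^2\mu\|\le\delta_N(\nu,\mu)+\eps+\|\mu-\mu^\Pi\|+\|\nu-\nu^\Pi\|.
\]
\end{corollary}

\begin{proof}
Replace the state by its cell in both structures. This increases neither the total correlations nor $\delta_N$. Take the kernels given by Theorem \ref{thm:main}(b) for the new pair. Drawing a state from its cell commutes with these kernels and does not increase total variation. Hence $\|\kappa^1\nu^\Pi-\kappa^2\mu^\Pi\|\le\delta_N(\nu,\mu)+\eps$. The triangle inequality completes the proof.
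\end{proof}

Under the absolute continuity condition of Theorem \ref{thm:HY}, the last two terms tend to zero along any refining sequence of partitions which generates the Borel sets. This follows from martingale convergence for the densities.

\subsection{Discussion}

Part (a) contains Theorem \ref{thm:HY}, since the class of games used there includes all finite games. Parts (b) and (c) can be read as a rate of convergence. Take two states and $I\ge1$, and let $\log^*N$ exceed a sufficiently large multiple of $I$. Then
\[
\sup\Big\{\min_{\kappa^1,\kappa^2}\|\kappa^1\nu-\kappa^2\mu\|:\ \nu\lesssim\mu\text{ over }\G_N,\ \ \cI(\mu),\cI(\nu)\le I\Big\}
\]
lies between two absolute positive multiples of $I/\log^*N$. In particular, Blackwell's two-action criterion for two states has no counterpart in zero-sum games, with any fixed number of actions in place of two.

The tower is caused by dependence between the measurements given the state. To see this, let $|\X|=m$ and $N=(2k+1)^m$, and suppose that the measurements are conditionally independent given $x$ in both structures. Apply Theorem \ref{thm:def} with the measurements of Player 2 deleted. The games which occur have $|\U^2|=1$, and rounding leaves Player 1 at most $N$ actions. So some $\kappa^1$ matches the joint laws of the state and the first measurement up to $\delta_N+1/k$. The same holds for Player 2. By conditional independence the two errors add, and $\delta\le2\delta_N+2/k$. For such structures, a number of actions polynomial in $1/\eps$ is enough for the last assertion of (b).

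\section{Conclusion}

We have given a converse to the garbling criterion for zero-sum games which uses only games of bounded size. Fix a finite state space with at least two points, a bound $I\ge1$ on the total correlation, and a small accuracy $\eps$. The number of actions required in the worst case is then a tower of twos of height $\Theta(I/\eps)$. Our constants in the upper and lower bounds are far apart. We have not determined the best dependence on the number of states, nor the behaviour as $I$ tends to zero.

\end{document}
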